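# Dimensionality reduction, generalization, and robustness in regressions with arbitrary feature distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk of least squares can diverge when the number of features is close to the number of samples $n$. Least squares on the top $k$ empirical principal components (PCA-OLS, or principal component regression) is known to avoid this peak for Gaussian-like features. We show that it does so for every feature distribution, in every dimension, with no assumption on moments, effective rank or spectral gaps. With high probability, outside a set of test points of mass about $k/n$, the population covariance is at most a constant times the empirical covariance shifted by its $(k+1)$-th eigenvalue. The mass $k/n$ is optimal, including its leading constant. This gives an oracle inequality for PCA-OLS with no logarithmic factors, and universal consistency of clipped kernel PCA-OLS whenever $k\to\infty$ and $k/n\to0$. We deduce that clipped PCA-OLS is never worse, up to a factor depending only on the signal-to-noise ratio, than a random projection of any width. We also prove an exact inequality: Features chosen to maximize volume on the training sample have no more expected out-of-sample leverage than features fixed in advance. Finally, no poisoning of the features can make PCA-OLS diverge, whereas one point can do so for a closely related generative regression.

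## 1. Peaking and robustness beyond Gaussian data

Regressions often predict worst when they have just enough parameters to fit the training data. This "peaking" separates the two branches of the double-descent curve [3]. Huang, Hogg, and Villar [12] proposed to view it, together with sensitivity to poisoned data, as a failure of robustness that dimensionality reduction can repair. They proved that PCA-OLS does not peak when the features are Gaussian, the effective rank is $o(n)$, and the $k$-th population eigenvalue stays away from zero.

Their experiments and conjectures go further, and lead to three questions. Is the absence of a peak a property of the method, or of the data model (Q1)? Why does a projection fitted to the training data beat one chosen independently of them, and does it always (Q2)? Can an attack designed for the regression at hand bring the divergence back (Q3)?

We address these questions without a model for the features. The usual tools are unavailable at this level of generality. The empirical covariance need not concentrate, and the population covariance need not exist. Leave-one-out formulas for least squares do not apply either, because removing one point can rotate the principal subspace.

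Section 2 defines the methods, and Section 3 relates our contributions to earlier work. Sections 4, 5 and 6 treat Q1, Q2 and Q3. Proofs are in the appendices.

## 2. Regression on projected features: Problem setup and methods

Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(x,y)$. The feature vector $x$ lies in a separable real Hilbert space $\mathcal H$ of dimension $p\le\infty$, so kernel methods are included. Its law $P$ is arbitrary. We assume $\mathbb E y^2<\infty$ and
$$f(x):=\mathbb E[y\mid x],\qquad \operatorname{Var}(y\mid x)\le\sigma^2 .$$

Let $X$ have rows $x_i^\top$, and let $Y$ be the label vector. Write $S=X^\top X$ and $\hat\Sigma=S/n$. The eigenvalues of $\hat\Sigma$ are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$, padded with zeros. When $\mathbb E\|x\|^2<\infty$, we write $\Sigma=\mathbb E xx^\top$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The order $\preceq$ compares quadratic forms. The letter $C$ denotes absolute constants.

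Put $f_b(x)=x^\top b$. Let $\|\cdot\|_P$ and $\|\cdot\|_n$ be the $L^2$ norms under $P$ and under the empirical law of the $x_i$. The excess risk on a set $G$ of test points, conditional on $X$, is
$$\mathcal R_G(\hat\beta)=\mathbb E_Y\int_G\big(x^\top\hat\beta-f(x)\big)^2\,dP(x),\qquad \mathcal R:=\mathcal R_{\mathcal H}.$$
We measure approximation by
$$\mathcal A(\kappa)=\inf_{b\in\mathcal H}\big\{\|f-f_b\|_P^2+\kappa\|b\|^2\big\}.$$

**PCA-OLS.** Let $X_k$ be the rank-$k$ truncated SVD of $X$, with ties broken by a measurable rule depending only on $X$. Let $\hat\Pi_k$ project onto its row space. Then $\hat\beta_k=X_k^\dagger Y$. For $k\ge\operatorname{rank}X$ this is min-norm least squares. If $|f|\le M$, *clipped PCA-OLS* is $\hat f_k(x)=\max\{-M,\min\{M,x^\top\hat\beta_k\}\}$.

**Data-independent projections.** For $p<\infty$ and $\Pi\in\mathbb R^{p\times m}$ independent of the data, set $\hat\beta_\Pi=\Pi(X\Pi)^\dagger Y$. In a *random projection*, $\Pi$ has i.i.d. centered Gaussian entries, or is uniform among matrices with orthonormal columns (rows, if $m>p$). In *oracle-PCR* [22], its columns are leading eigenvectors of $\Sigma$.

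**Generative regression** [12]. Fix a nonzero $e\in\mathbb R^k$. Minimize $\|X-ZQ\|_F$ over $Z\in\mathbb R^{n\times k}$ and $Q\in\mathbb R^{k\times p}$ subject to $Ze=Y$, and return $\hat\beta_{\rm gen}=Q^\dagger e$.

## 3. Covariance, volume, and susceptibility to attack: Our contributions

The analysis of PCA-OLS has advanced considerably since [12]. Hucker and Wahl [13] treat sub-Gaussian features, under an effective rank condition or with independent coordinates. Gedon et al. [8] and Green and Romanov [10] compute proportional asymptotics. Kim et al. [14] prove refined bounds for independent sub-Gaussian coordinates. They also show that PCA-OLS dominates monotone spectral filters under Gaussian design, extending the fixed-design comparison with ridge in [6]. Where these results apply, they can be finer than ours. All of the random-design results restrict the law of the features.

Distribution-free results are available for least squares on a *fixed* $d$-dimensional space. For clipped least squares, Györfi et al. [11, Theorem 11.3] obtain an estimation error of order $d\log n/n$. Mourtada et al. [17] improve this to $d/n$ in expectation, by a leave-one-out argument related to [7].

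Our main tool, Theorem 1, is a lower bound on the empirical covariance that holds for every distribution. The classical lower bounds [15, 18, 20] need moment or small-ball conditions, and a sample larger than the dimension. Theorem 1 needs neither. In exchange, it discards a mass of about $k/n$ and shifts the spectrum by $\hat\lambda_{k+1}$. PCA-OLS tolerates exactly this shift, which answers Q1 (Theorem 2).

For Q2, it was left open in [12] whether PCA-OLS always has smaller variance than oracle-PCR. Theorem 6 proves this in expectation in their Gaussian model, and gives a version for every distribution. The explanation is that PCA maximizes a determinant. Theorem 7 then compares total risks with random projections. It establishes, for these projections and up to a constant, the superiority conjectured in [12]. Slawski [19] compared the two methods in fixed design, and noted that he knew of no case in which random projections are substantially better.

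For Q3, attacks tailored to regularized regressions were posed as an open problem in [12]. Theorem 8 bounds the effect of all attacks that add points to PCA-OLS. Proposition 10 shows that the protection conjectured for generative regression fails at a finite attack size.

**Borrowed ideas.** Averaging leverage scores by exchangeability is standard [4, 7, 16]. Combining a backward and a forward martingale comes from [1]. Our potential argument is in the spirit of [2, 20]. Removing points to obtain a spectral inequality appears, for covariate shift, in [9]. The ridge-like form of an average random projection is studied in [5]. To our knowledge, Theorems 1 and 6 and their consequences below are new.

## 4. Generalization properties of PCA-OLS under arbitrary distributions

**Theorem 1.** *Let $0<\varepsilon\le1$ and $K=C\varepsilon^{-5}$. For every $P$ and $n$ there are measurable sets $G_0,\dots,G_n\subseteq\mathcal H$, depending on the data only through $X$, such that*
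$$\int_{G_k}xx^\top\,dP(x)\ \preceq\ K\big(\hat\Sigma+\hat\lambda_{k+1}I\big)\qquad(0\le k\le n).\tag{1}$$
*For every $t\ge1$, with probability at least $1-e^{-t}$, simultaneously for all $k$,*
$$P(G_k^c)\le\frac{(1+\varepsilon)k+Kt}{n}.\tag{2}$$

The proof of Theorem 1 is in Appendix A. The sets $G_k$ are used only in the analysis.

For $k=p\le n$ the shift vanishes. The theorem then says that any law on $\mathbb R^p$, after removal of mass $O(p/n)$, has second moments dominated by a constant times their empirical values. No factor $\log p$ appears.

**Theorem 2.** *With the sets of Theorem 1, for every $0\le k\le n$ and every $b\in\mathcal H$,*
$$\mathcal R_{G_k}(\hat\beta_k)\le 2\|f-f_b\|_P^2+4K\Big(\|f-f_b\|_n^2+\hat\lambda_{k+1}\|(I-\hat\Pi_k)b\|^2+\frac{\sigma^2k}{n}\Big).\tag{3}$$

The proofs of Theorem 2 and of the remaining results of this section are in Appendix B.

Taking $b=0$ bounds the risk by $2\|f\|_P^2+4K(\|f\|_n^2+\sigma^2k/n)$. Neither $p$ nor any eigenvalue appears, so nothing special happens at $p=n$. The guarantee is lost only when $k$ approaches $n$, where the exceptional set can fill the space. In a linear model $f=f_\beta$, taking $b=\beta$ leaves only the last two terms of (3).

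There are two ways to dispose of the exceptional set. The first is to clip.

**Corollary 3.** *If $|f|\le M$ and $1\le k\le n$, then*
$$\mathbb E\|\hat f_k-f\|_P^2\le C\Big(\mathcal A(\mathbb E\hat\lambda_{k+1})+\frac{(\sigma^2+M^2)k}{n}\Big).\tag{4}$$
*Suppose also that $\mathbb E\|x\|^2<\infty$ and that $f$ lies in the $L^2(P)$ closure of $\{f_b\}$.*

*(a) The risk tends to zero whenever $k\to\infty$ and $k/n\to0$.*

*(b) Let $\psi_j(x)=u_j^\top x/\sqrt{\lambda_j}$, where $u_j$ are the eigenvectors of $\Sigma$ with $\lambda_j>0$. Suppose $\lambda_j=O(j^{-\alpha})$ with $\alpha>1$, and $f=\sum_jc_j\psi_j$ with $\sum_jc_j^2\lambda_j^{-s}<\infty$ for some $0<s\le1$. Then $k\asymp n^{1/(\alpha s+1)}$ gives risk $O(n^{-\alpha s/(\alpha s+1)})$.*

For the Gaussian kernel on $\mathbb R^d$, part (a) covers every input law and every bounded response. The condition on $k$ is the familiar one for nearest neighbors. Part (b) gives the usual optimal rate for every $s\in(0,1]$. Results for unclipped spectral cut-off restrict $s$ through an embedding index of the kernel [23]. For ridge regression, clipping was used in this context in [21].

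The second way is to assume that no direction has its variance carried by a rare event. Then the estimator needs no modification.

**Corollary 4.** *Suppose $\mathbb E\|x\|^2<\infty$ and, for some $a,q>0$,*
$$P\big\{(v^\top x)^2\ge a\,v^\top\Sigma v\big\}\ge q\qquad\text{for all }v.$$
*Fix $0<\delta<1$. There are $K',c>0$, depending only on $(a,q,\delta)$, and an event $\Omega$ determined by $X$ with probability at least $1-e^{1-cn}$, on which (1) and (3) hold with $G_k=\mathcal H$ and $K=K'$ for all $k\le(1-\delta)qn$.*

For centered Gaussian features, $q$ can be any number below $1$. So the ordinary risk of PCA-OLS is bounded, for every covariance, as long as $k/n$ stays away from $1$.

In general the exceptional set is needed, and the coefficient of $k$ in (2) cannot be less than $1$.

**Proposition 5.** *Fix $1\le k\le n$, $B<\infty$ and $\delta>0$. There is a law with $f=0$ and $\sigma=1$ such that every choice of sets $G=G(X)$ with $\mathcal R_G(\hat\beta_k)\le B$ satisfies $\mathbb E P(G^c)\ge k/(n+1)-\delta$.*

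## 5. Comparison of PCA-OLS with data-independent projections

### 5.1 Fixed features and oracle-PCR

Let $\mathcal F$ be any family of measurable maps $\phi:\mathcal H\to\mathbb R^k$. A *maximum-volume* representation is
$$\hat\phi\in\operatorname*{argmax}_{\phi\in\mathcal F}\ \det\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top .$$
We assume that maximizers exist and can be chosen measurably for samples of size $n$ and $n+1$. We also assume that the displayed maximum is almost surely positive. Define
$$v(x)=\hat\phi(x)^\top\Big(\sum_{i=1}^n\hat\phi(x_i)\hat\phi(x_i)^\top\Big)^{-1}\hat\phi(x).$$
When $\operatorname{Var}(y\mid x)=\sigma^2$, least squares on $\hat\phi$ has prediction variance $\sigma^2v(x)$ at $x$. The quantity $v/(1+v)$ is the leverage of $x$ when it is appended to the sample.

PCA is the case $\mathcal F=\{x\mapsto\Pi^\top x:\Pi^\top\Pi=I_k\}$, by Cauchy interlacing. Oracle-PCR, like any fixed representation, is the case of a single map.

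**Theorem 6.** *For every $P$ and every such $\mathcal F$, with $x$ an independent test point,*
$$\mathbb E\,\frac{v(x)}{1+v(x)}\le\frac{k}{n+1}.$$
*If $P$ is centered Gaussian, the maps are linear, and $k\le n-2$, then also*
$$\mathbb E\,v(x)\le\frac{k}{n-k-1}.$$
*Both are equalities when $\mathcal F$ consists of one map.*

The proof of Theorem 6 is in Appendix C. The size of $\mathcal F$ plays no role. It may consist of coordinate subsets, sparse projections or neural networks.

Controlling the condition number, the mechanism proposed in [12], is not enough for such a result. Let $x\sim\mathcal N(0,I_p)$ with $p\ge n+k$. Tilt the top $k$ right singular vectors of $X$ towards $k$ orthonormal null vectors, until every singular value of $X\Pi$ equals a small $\delta$. The condition number is $1$, but the variance is $\sigma^2k/\delta^2$.

### 5.2 Random projections

A fixed projection may happen to contain the true coefficient vector, so its bias cannot be beaten for every target. For random projections, the total risks can be compared on every instance.

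**Theorem 7.** *Suppose $p<\infty$, $\mathbb E\|x\|^2<\infty$, $\operatorname{rank}X=\min\{n,p\}$ almost surely, and $\operatorname{Var}(y\mid x)=\sigma^2>0$. Let $\Pi$ be a random projection of any width $m\ge1$, and put $k=\min\{2m,n\}$.*

*(a) If $|f|\le M$, then*
$$\mathbb E\|\hat f_k-f\|_P^2\le C\Big(1+\frac{M^2}{\sigma^2}\Big)\,\mathbb E\,\mathcal R(\hat\beta_\Pi).$$

*(b) Under the assumptions of Corollary 4, if $2m\le(1-\delta)qn$, then*
$$\mathbb E\big[\mathbf 1_\Omega\,\mathcal R(\hat\beta_k)\big]\le CK'\,\mathbb E\,\mathcal R(\hat\beta_\Pi).$$

The proof of Theorem 7 is in Appendix D. Part (a) includes the overparameterized widths $m>n$, and it clips only PCA-OLS. Part (b) clips neither method and needs no bound on the signal. Neither part assumes a linear model or requires tuning of $k$.

The reverse comparison fails. Take $p=n$, $\sigma=1$, independent coordinates $x_j$ uniform on $[-1/j,1/j]$, and $f(x)=x_1$. The lower bounds in Appendix D give $\mathbb E\mathcal R(\hat\beta_\Pi)\ge cn^{-2/3}$ for every width. In contrast, (2), (3) and the Davis–Kahan theorem give $\mathbb E\|\hat f_1-f\|_P^2=O(1/n)$.

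## 6. Adversarial attacks tailored to the regression

**Definition** (Data-poisoning attack). The attacker knows the law of the data, the sample $(X,Y)$ and the method. It appends any finite number of rows $(X_0,Y_0)$. We write $\tilde\beta_k$ for PCA-OLS computed from the enlarged data. The sets $G_k$ and eigenvalues $\hat\lambda_j$ still refer to the clean sample.

**Theorem 8.** *Let $1\le k\le n$.*

*(a) For every attack, whatever the number and size of the added feature vectors,*
$$\int_{G_k}(x^\top\tilde\beta_k)^2\,dP\le 2K\,\frac{\|Y\|^2+\|Y_0\|^2}{n}.$$

*(b) Suppose $\hat\lambda_k>0$ and let $d_k=\sum_j\hat\lambda_j/(\hat\lambda_j+\hat\lambda_k)$. For every $b$, with the supremum over attacks satisfying $\|X_0\|_{\rm op}\le\rho_x$ and $\|Y_0\|\le\rho_y$,*
$$\mathbb E_Y\sup\int_{G_k}(x^\top\tilde\beta_k-f)^2dP\le2\|f-f_b\|_P^2+20K\Big[\|f-f_b\|_n^2+\Big(\hat\lambda_{k+1}+\frac{\rho_x^2}{n}\Big)\|b\|^2+\frac{\sigma^2d_k+\rho_y^2}{n}\Big].$$

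*On the event of Corollary 4, and for the ranks allowed there, both bounds hold with $G_k=\mathcal H$ and $K=K'$.*

The proofs for this section are in Appendix E. No spectral gap is needed, although the attacker may rotate the principal subspace completely. The variance term does change from $k$ to $d_k$, and this loss is real: One point can steer a principal component towards the label noise.

**Proposition 9.** *Let $p=n$, $x\sim\mathcal N(0,I_n)$, and let $y\sim\mathcal N(0,\sigma^2)$ be independent of $x$. With probability tending to one over $X$, an attack with one point, $y_0=0$ and $\|x_0\|\le3\sqrt n$ makes $\mathcal R(\tilde\beta_k)\ge\sigma^2/300$ for every $k\ge1$.*

By Theorem 6, the expected clean risk in this example is at most $\sigma^2k/(n-k-1)$ for $k\le n-2$.

For generative regression, even the analogue of Theorem 8(a) is false. Let $s=X^\top Y$, and let $W=S-ss^\top/\|Y\|^2$ have eigenvalues $\nu_1\ge\nu_2\ge\cdots$.

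**Proposition 10.** *Let $2\le k\le p<\infty$ and $Y\neq0$. Suppose $\nu_1>\dots>\nu_{k-1}>0$, and that $s$ is not in the span of the top $k-2$ eigenvectors of $W$. If $\rho^2>\nu_{k-1}$, then one point with $y_0=0$ and $\|x_0\|\le\rho$ can make $\|\hat\beta_{\rm gen}\|$ arbitrarily large. If $\Sigma\succ0$, the same holds for its prediction error.*

Since $\nu_{k-1}\le\sum_i\|x_i\|^2/(k-1)$, the added point has ordinary size when $k$ is proportional to $n$.

## 7. Discussion

Avoiding the peak is a property of PCA-OLS itself. For any feature law, it predicts in a controlled way on all but about a fraction $k/n$ of future inputs. Assumptions on the data serve only to control that remaining fraction. Inequality (1) also explains why generalization and resistance to poisoning come together here: Adding points can only increase its right-hand side.

We have not optimized the power $\varepsilon^{-5}$. We do not know whether tuned PCA-OLS beats random projections with constant exactly $1$ on Gaussian data. Theorem 6 controls the variance of general maximum-volume representations, but not their bias. Projections that use the labels, such as partial least squares, are not covered.

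## Appendix A. Proof of Theorem 1

We first trim a second, "ghost" sample in finite dimension. We then remove the dependence on the dimension, and finally average over the ghost sample.

Fix $0<\eta\le1/16$, to be chosen as $\varepsilon/C$. If $n<8/\eta^2$, the sets $G_k=\emptyset$ satisfy the theorem. Otherwise put
$$n'=\lfloor\eta n\rfloor,\qquad w=\lfloor\eta n'\rfloor,\qquad N=n+n'.$$
Then $n'\ge\eta n/2$ and $\eta^2n/4\le w\le\eta n'$.

We use a standard martingale bound. Let $\xi_s\in[0,1]$ be a finite adapted sequence with conditional means $\mu_s$, and let $0<\theta\le1$. Each of
$$\sum\xi_s\le(1+\theta)\sum\mu_s+\frac t\theta,\qquad(1-\theta)\sum\mu_s\le\sum\xi_s+\frac t\theta\tag{5}$$
holds with probability at least $1-e^{-t}$. This follows from Markov's inequality and the bound $\mathbb E[e^{\pm\theta\xi_s}\mid\text{past}]\le e^{(\pm\theta+\theta^2)\mu_s}$.

**Lemma 11.** *Let $z_1,\dots,z_N$ be a uniformly random ordering of $N$ fixed vectors in a space of dimension at most $r$. With probability at least $1-4e^{-t}$, there are $\omega_{n+1},\dots,\omega_N\in[0,1]$ with*
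$$\frac1{n'}\sum_{j>n}(1-\omega_j)\le\frac{(1+C\eta)r+C\eta^{-3}t}{n},\qquad\frac1{n'}\sum_{j>n}\omega_jz_jz_j^\top\preceq\frac{32}{\eta^4n}\sum_{i\le n}z_iz_i^\top .$$

*Proof.* Let $S_s=\sum_{i\le s}z_iz_i^\top$. Let $P_s$ denote the average over $z_{s+1},\dots,z_N$. This is the conditional law of $z_{s+1}$ given the first $s$ positions. For every function $F\ge0$ and every ordering,
$$P_{s'}F\le(1+\eta)P_sF\qquad\text{if }s\le s'\le n\text{ and }s'-s\le w.\tag{6}$$

For $A\succeq0$ define, with the convention $0/0=0$,
$$\ell(z;A)=z^\top(A+zz^\top)^\dagger z=\sup_v\frac{(v^\top z)^2}{v^\top Av+(v^\top z)^2}\in[0,1].$$
This is nonincreasing in $A$. It equals $1$ if $z\notin\operatorname{range}A$, and $z^\top A^\dagger z/(1+z^\top A^\dagger z)$ otherwise. Set
$$B=S_{n-w},\qquad L=P_{n-w}\,\ell(\cdot\,;B).$$

*Step 1: The unseen points have small average leverage.* For $n-2w<s\le n-w$, let $\xi_s=\ell(z_s;S_{s-1})=z_s^\top S_s^\dagger z_s$.

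Reveal the ordering backwards. Given the positions after $s$, the matrix $S_s$ is known and $z_s$ is uniform among the remaining $s$ vectors. So $\xi_s$ is adapted to this filtration, with conditional mean $\operatorname{rank}(S_s)/s\le r/(n-2w)$.

Now reveal it forwards. The conditional mean of $\xi_s$ is $P_{s-1}\ell(\cdot\,;S_{s-1})$. By monotonicity and (6), this is at least $L/(1+\eta)$.

Apply the first bound of (5) backwards and the second forwards, with $\theta=\eta$. With probability at least $1-2e^{-t}$,
$$\frac{1-\eta}{1+\eta}\,wL\le\frac{(1+\eta)wr}{n-2w}+\frac{2t}{\eta}.$$
Therefore
$$L\le\frac{(1+C\eta)r+C\eta^{-3}t}{n}.\tag{7}$$

*Step 2: A determinant potential.* Call $z$ *tame* if $\ell(z;B)\le1-\eta$. Put $\zeta(z)=\eta(B^\dagger)^{1/2}z$ for tame $z$, and $\zeta(z)=0$ otherwise. Tame vectors lie in the range of $B$ and satisfy $z^\top B^\dagger z\le\ell(z;B)/\eta$. Hence
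$$\|\zeta(z)\|^2\le\eta\,\ell(z;B),\qquad B^{1/2}\zeta(z)=\eta z\,\mathbf 1\{z\text{ tame}\}.\tag{8}$$

Start from $A_{n-w}=I$. For $n-w<s\le n$ define
$$q_s(z)=\zeta(z)^\top A_{s-1}^{-1}\zeta(z),\qquad a_s=P_{s-1}\min\{1,q_s\},\qquad\Gamma_s=P_{s-1}\big[\mathbf 1\{q_s\le1\}\,\zeta\zeta^\top\big],$$
$$A_s=A_{s-1}-\tfrac14\Gamma_s+\zeta(z_s)\zeta(z_s)^\top .$$
In the rest of the proof, sums over $s$ use this range. The objects $q_s$, $a_s$ and $\Gamma_s$ are determined by the first $s-1$ positions.

We have $\operatorname{tr}(A_{s-1}^{-1}\Gamma_s)\le a_s\le1$. So $A'=A_{s-1}-\Gamma_s/4$ is positive definite, and $\det A'\ge(1-a_s/4)\det A_{s-1}$. In particular every $A_s$ is positive definite. Since $A'\preceq A_{s-1}$, the determinant lemma gives
$$\det A_s\ge(1-a_s/4)\,\big(1+q_s(z_s)\big)\det A_{s-1}.$$
Using $1/(1+q)\le1-\frac12\min\{1,q\}$, we obtain
$$\mathbb E\Big[\frac{\det A_{s-1}}{\det A_s}\,\Big|\,\text{past}\Big]\le\frac{1-a_s/2}{1-a_s/4}\le e^{-a_s/4}.$$
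Thus $\exp(\frac14\sum a_s)/\det A_n$ has mean at most $1$. Also $A_n\preceq I+\sum\zeta(z_s)\zeta(z_s)^\top$. With probability at least $1-e^{-t}$, therefore,
$$\sum a_s\le4\log\det A_n+4t\le4\sum\|\zeta(z_s)\|^2+4t .$$

By (6) and (8), each $\|\zeta(z_s)\|^2\in[0,1]$ has conditional mean at most $2\eta L$. By (5) with $\theta=1$, their sum is at most $4\eta wL+t$ with probability at least $1-e^{-t}$. On these two events,
$$\frac1w\sum a_s\le16\eta L+\frac{8t}{w}.\tag{9}$$

*Step 3: The weights.* Let $\omega_j=\omega(z_j)$, where
$$\omega(z)=\mathbf 1\{z\text{ tame}\}\cdot\frac1w\sum\mathbf 1\{q_s(z)\le1\}.$$
Markov's inequality and (6) give
$$P_n(1-\omega)\le\frac{1+\eta}{1-\eta}\,L+\frac{1+\eta}{w}\sum a_s .$$
Together with (7) and (9), this proves the first claim.

By (6) and $A_n\succ0$,
$$P_n[\omega\,\zeta\zeta^\top]\preceq\frac2w\sum\Gamma_s\preceq\frac8w\Big(I+\sum\zeta(z_s)\zeta(z_s)^\top\Big).$$
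Multiply on both sides by $B^{1/2}$ and use (8). This gives $\eta^2P_n[\omega\,zz^\top]\preceq(8/w)S_n$. The second claim follows from $w\ge\eta^2n/4$. ∎

**Lemma 12.** *Let $x_{n+1},\dots,x_N$ be further independent draws from $P$. Fix $k\ge0$ and $t\ge1$. With probability at least $1-5e^{-t}$, there are $\omega_j\in[0,1]$ with*
$$\frac1{n'}\sum_{j>n}\omega_jx_jx_j^\top\preceq C_1\eta^{-4}\big(\hat\Sigma+\hat\lambda_{k+1}I\big)\tag{10}$$
*and*
$$\frac1{n'}\sum_{j>n}(1-\omega_j)\le\frac{(1+C_1\eta)k+C_1\eta^{-3}t}{n},$$
*where $C_1$ is an absolute constant.*

*Proof.* By exchangeability, we may fix the $N$ points and order them uniformly at random. Let $S_+=\sum_{i\le N}x_ix_i^\top$, which does not depend on the order. Put
$$r=\Big\lceil\frac{k+1+2t}{1-4\eta}\Big\rceil\le(1+C\eta)k+Ct .$$
Let $V$ be spanned by the top $\min\{r,\operatorname{rank}S_+\}$ eigenvectors of $S_+$. Let $\gamma$ be its $(r+1)$-th eigenvalue, and let $z_i$ be the projection of $x_i$ onto $V$. Then
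$$\sum_{i\le N}\big(v^\top(x_i-z_i)\big)^2\le\gamma\|v\|^2\qquad\text{for all }v.\tag{11}$$

We claim that $\gamma\le2n\hat\lambda_{k+1}$ with probability at least $1-e^{-t}$. We may assume $\gamma>0$, so that $\dim V=r$. The numbers $h_i=z_i^\top S_+^\dagger z_i$ lie in $[0,1]$ and sum to $r$. Reveal the positions $N,N-1,\dots,n+1$. Each $h_j$ has conditional mean at most $r/n$. So (5) gives $\sum_{j>n}h_j\le2\eta r+t$ with probability at least $1-e^{-t}$.

This sum is the trace of $S_+^{-1/2}(\sum_{j>n}z_jz_j^\top)S_+^{-1/2}$ on $V$. That operator therefore has at most $4\eta r+2t$ eigenvalues above $1/2$. Hence, on a subspace of $V$ of dimension at least $(1-4\eta)r-2t\ge k+1$,
$$v^\top Sv\ge\tfrac12v^\top S_+v\ge\tfrac\gamma2\|v\|^2 .$$
The min–max principle proves the claim.

Now take the weights that Lemma 11 gives for the $z_i$. Their total deficit is as required. Using (11) twice,
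$$\frac1{n'}\sum_{j>n}\omega_j(v^\top x_j)^2\le\frac{64}{\eta^4n}\sum_{i\le n}(v^\top z_i)^2+\frac{2\gamma\|v\|^2}{n'}\le\frac{128}{\eta^4n}\big(v^\top Sv+\gamma\|v\|^2\big)+\frac{2\gamma\|v\|^2}{n'}.$$
The claim and $n'\ge\eta n/2$ give (10). ∎

*Proof of Theorem 1.* Among all weights in $[0,1]^{n'}$ satisfying (10), minimize $\frac1{n'}\sum_j(1-\omega_j)$, and call the minimum $D_k$. The feasible set is compact and contains $0$. The constraint is a closed condition on the weights and the Gram matrix of $x_1,\dots,x_N$. So the lexicographically first minimizer $(\omega_j)$ is measurable. It does not depend on $t$.

Integrate out the other ghost points to define
$$\bar\omega_k(x)=\frac1{n'}\sum_{j>n}\mathbb E[\omega_j\mid X,\ x_j=x].$$
By Tonelli's theorem,
$$\int\bar\omega_k\,xx^\top dP\preceq C_1\eta^{-4}(\hat\Sigma+\hat\lambda_{k+1}I),\qquad\int(1-\bar\omega_k)\,dP=\mathbb E[D_k\mid X].$$
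Set $G_k=\{\bar\omega_k\ge\eta\}$. Then (1) holds with constant $C_1\eta^{-5}$, and $P(G_k^c)\le\mathbb E[D_k\mid X]/(1-\eta)$.

Let $U_k=\eta^3\big(nD_k-(1+C_1\eta)k\big)_+/C_1$. Lemma 12 gives $\Pr(U_k>u)\le5e^{-u}$ for $u\ge1$, and this is trivial for $0\le u<1$. Hence $\mathbb Ee^{U_k/2}\le6$. By the inequalities of Jensen and Markov,
$$\mathbb E[U_k\mid X]\le2t+2\log\big(6(k+1)(k+2)\big)$$
except with probability $e^{-t}/((k+1)(k+2))$. These probabilities sum to at most $e^{-t}$.

Finally, $\log(k+2)\le\eta^4(k+2)+4\log(1/\eta)$. So, with probability at least $1-e^{-t}$, for all $k$,
$$nP(G_k^c)\le(1+C\eta)k+C\eta^{-4}t .$$
Take $\eta=\varepsilon/C$. ∎

## Appendix B. Proof of Theorem 2 and its consequences

**Lemma 13.** *For any data $(X,Y)$, let $\tau$ be the $(k+1)$-th eigenvalue of $S$, and let $H=XX_k^\dagger$. Then $H$ is an orthogonal projection of rank at most $k$, and for every $b$,*
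$$(\hat\beta_k-b)^\top(S+\tau I)(\hat\beta_k-b)\le2\|H(Y-Xb)\|^2+2\tau\|(I-\hat\Pi_k)b\|^2 .$$

*Proof.* The SVD shows that $H$ is such a projection and that $X_k^\dagger X=\hat\Pi_k$. Therefore
$$\hat\beta_k-b=X_k^\dagger(Y-Xb)-(I-\hat\Pi_k)b .$$
The two terms lie in orthogonal invariant subspaces of $S$. On the first, $S+\tau I\preceq2S$. On the second, $S+\tau I\preceq2\tau I$. ∎

*Proof of Theorem 2.* By (1), with $\tau=n\hat\lambda_{k+1}$,
$$\int_{G_k}(x^\top\hat\beta_k-f)^2dP\le2\|f-f_b\|_P^2+\frac{2K}{n}(\hat\beta_k-b)^\top(S+\tau I)(\hat\beta_k-b).$$
Apply Lemma 13, and use $\mathbb E_Y\|H(Y-Xb)\|^2\le n\|f-f_b\|_n^2+\sigma^2k$. ∎

*Proof of Corollary 3.* Clipping moves each prediction no farther from $f(x)$. Thus
$$\mathbb E_Y\|\hat f_k-f\|_P^2\le\mathcal R_{G_k}(\hat\beta_k)+4M^2P(G_k^c).$$
With $\varepsilon=1$, integrating (2) gives $\mathbb EP(G_k^c)\le Ck/n$. Take expectations in (3) for fixed $b$, and minimize over $b$. This proves (4).

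For (a), note that $\mathbb E\hat\lambda_{k+1}\le\operatorname{tr}\Sigma/(k+1)$, and that $\mathcal A(\kappa)\to0$ as $\kappa\to0$.

For (b), let $\Pi_m$ project onto the top $m$ eigenvectors of $\Sigma$. Then $m\hat\lambda_{2m}\le\sum_{j>m}\hat\lambda_j\le\operatorname{tr}((I-\Pi_m)\hat\Sigma)$. Hence
$$\mathbb E\hat\lambda_{2m}\le\kappa_m:=\frac1m\sum_{j>m}\lambda_j .\tag{12}$$
Write a general $f\in L^2(P)$ as $f_\perp+\sum c_j\psi_j$, with $f_\perp$ orthogonal to all $\psi_j$. Minimizing coordinate by coordinate gives
$$\mathcal A(\kappa)=\|f_\perp\|_P^2+\sum_jc_j^2\frac{\kappa}{\kappa+\lambda_j}.\tag{13}$$
In (b), $f_\perp=0$, $\kappa_m=O(m^{-\alpha})$ and $\mathcal A(\kappa)\le\kappa^s\sum c_j^2\lambda_j^{-s}$. So the risk is $O(k^{-\alpha s}+k/n)$. ∎

*Proof of Corollary 4.* Take $\varepsilon=\delta/4$ and $t=cn$, where $c=\delta q/(4K)$. If $t<1$, there is nothing to prove. Otherwise let $\Omega$ be the event (2). On it, $P(G_k^c)\le(1-\delta/2)q$ for all $k\le(1-\delta)qn$. Hence
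$$\int_{G_k}(v^\top x)^2dP\ge\tfrac12a\delta q\;v^\top\Sigma v .$$
So (1) holds on all of $\mathcal H$ with $K'=\max\{K,2K/(a\delta q)\}$. The proof of Theorem 2 used only (1). ∎

*Proof of Proposition 5.* Let $p=k$ and $x=e^{LU}g$. Here $U$ is uniform on $[0,1]$, $g\sim\mathcal N(0,I_k)$ and $y\sim\mathcal N(0,1)$, all independent. Then $\mathcal R_G(\hat\beta_k)=\int_Gv\,dP$, where $v(x)=x^\top S^{-1}x$.

With probability $k/(n+1)$, at most $k-1$ training points have $U_i>U$. On this event, choose a unit vector $u$ orthogonal to their $g_i$, without reference to $g$ or $L$. Almost surely,
$$v(x)\ge\frac{(u^\top x)^2}{u^\top Su}=\frac{(u^\top g)^2}{\sum_{i:U_i<U}e^{2L(U_i-U)}(u^\top g_i)^2}\longrightarrow\infty\qquad(L\to\infty).$$
Fix $A>2B/\delta$, and take $L$ so large that $\Pr(v(x)>A)\ge k/(n+1)-\delta/2$. Markov's inequality gives $P(G\cap\{v>A\})\le\delta/2$, and the claim follows. ∎

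## Appendix C. Proof of Theorem 6

Let $x_{n+1}=x$ and $T=\{1,\dots,n+1\}$. For $J=T$ or $J=T\setminus\{i\}$, put
$$D(J)=\max_{\phi\in\mathcal F}\ \det\sum_{j\in J}\phi(x_j)\phi(x_j)^\top .$$
Using $\hat\phi$ as a candidate on $T$, the determinant lemma gives $D(T)\ge(1+v(x))\,D(T\setminus\{n+1\})$.

Let $\phi^*$ be any maximizer on $T$. Let $h_1,\dots,h_{n+1}$ be the leverage scores of the vectors $\phi^*(x_i)$, which sum to $k$. Using $\phi^*$ as a candidate on $T\setminus\{i\}$ gives $D(T\setminus\{i\})\ge(1-h_i)D(T)$.

Set $\Delta_i=1-D(T\setminus\{i\})/D(T)$. We have shown that
$$\frac{v(x)}{1+v(x)}\le\Delta_{n+1},\qquad\Delta_i\le h_i\quad(i\in T).\tag{14}$$
The $\Delta_i$ are exchangeable and sum to at most $k$. This proves the first bound.

In the Gaussian case, let $X_+$ be the matrix with all $n+1$ rows, and let $O$ be an independent uniform orthogonal matrix of order $n+1$. Then $OX_+$ has the same law as $X_+$. For linear maps the volume depends only on $X_+^\top X_+$. So a maximizer $\phi^*$ for $X_+$ is also a maximizer for $OX_+$.

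Given $X_+$, the leverage $h$ of the last row of $OX_+$ under $\phi^*$ is the squared length of the projection of a uniform unit vector onto a $k$-dimensional subspace of $\mathbb R^{n+1}$. Thus $h\sim\mathrm{Beta}(k/2,(n+1-k)/2)$. By (14),
$$\mathbb Ev(x)\le\mathbb E\frac{h}{1-h}=\frac{k}{n-k-1}.$$
If $\mathcal F$ has one element, both inequalities in (14) are equalities. ∎

## Appendix D. Proof of Theorem 7

*Case 1: $m\ge\min\{n,p\}$.* Here $\hat\beta_k=X^\dagger Y$. Almost surely $X\Pi$ and $X$ have the same column space. So $\hat\beta_\Pi=X^\dagger Y+u$ with $u\in\ker X$.

The reflection $\Pi\mapsto(2X^\dagger X-I)\Pi$ preserves $X\Pi$ and the conditional law of $\Pi$, and it changes the sign of $u$. By convexity, $\mathbb E_\Pi\mathcal R(\hat\beta_\Pi)\ge\mathcal R(\hat\beta_k)$. Both parts follow, since clipping cannot increase the risk.

*Case 2: $m<\min\{n,p\}$.* We show that
$$\mathbb E\,\mathcal R(\hat\beta_\Pi)\ge\frac13\mathcal A(\kappa_m)+\frac{\sigma^2m}{n+1}.\tag{15}$$
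We have $k\le2m$ and $\hat\lambda_{k+1}\le\hat\lambda_{2m}$. So (4), (12) and (15) give part (a). Corollary 4, (12) and (15) give part (b), after taking expectations in (3) for fixed $b$.

The matrix $X\Pi$ has rank $m$ almost surely. The estimator then depends only on the column space of $\Pi$, so we may take $\Pi$ standard Gaussian. Its variance is $\sigma^2\mathbb Ev(x)$. This is at least $\sigma^2m/(n+1)$, by the equality case of Theorem 6 applied conditionally on $\Pi$. Its squared bias is at least the squared $L^2(P)$ distance from $f$ to $\{f_{\Pi u}:u\in\mathbb R^m\}$.

Let $\Lambda$ be the diagonal matrix of the positive $\lambda_j$. The rank assumption implies that there are more than $m$ of them. In the basis $(\psi_j)$, the space above is the column space of $\Lambda^{1/2}\Xi$, where $\Xi$ has independent rows $g_j\sim\mathcal N(0,I_m)$. Let $R$ project onto the orthogonal complement of this column space. In the notation of (13), the squared distance is $\|f_\perp\|_P^2+c^\top Rc$.

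Changing the signs of rows shows that $\mathbb ER$ is diagonal. By the Sherman–Morrison formula,
$$R_{jj}=\frac1{1+\lambda_jg_j^\top A_j^{-1}g_j},\qquad A_j=\sum_{i\ne j}\lambda_ig_ig_i^\top .$$
The law of $A_j$ is rotation invariant, and $A_j$ is independent of $g_j$. So $R_{jj}$ has the law of $Q/(Q+\lambda_j\|g_j\|^2)$, where $Q=1/(A_j^{-1})_{11}$.

Delete row $j$ of $\Lambda^{1/2}\Xi$. Then $Q$ is the squared distance from the first column to the span of the other $m-1$ columns. Given those columns, $Q$ is a nonnegative Gaussian quadratic form. Its mean $\mu$ is at least $\sum_{i\ne j}\lambda_i$ minus the $m-1$ largest terms of that sum, so $\mu\ge m\kappa_m$. Its second moment is at most $3\mu^2$. By Cauchy–Schwarz, conditionally on those columns,
$$\mathbb E\frac{Q}{Q+\lambda_j\|g_j\|^2}\ge\frac{\mu^2}{3\mu^2+m\lambda_j\mu}\ge\frac{\kappa_m}{3(\kappa_m+\lambda_j)}.$$
Comparing with (13) proves (15). ∎

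## Appendix E. Proofs for adversarial attacks

*Proof of Theorem 8.* Tildes denote quantities computed from the enlarged data. Since $\tilde S=S+X_0^\top X_0$, we have $\tau\le\tilde\tau\le\tau+\|X_0\|_{\rm op}^2$ and $S+\tau I\preceq\tilde S+\tilde\tau I$. By (1) and Lemma 13 applied to the enlarged data,
$$\int_{G_k}\big(x^\top(\tilde\beta_k-b)\big)^2dP\le\frac{2K}{n}\Big(\|\tilde H(\tilde Y-\tilde Xb)\|^2+\tilde\tau\|b\|^2\Big).\tag{16}$$
Taking $b=0$ proves (a).

For (b), let $\xi=(y_i-f(x_i))_{i\le n}$. Then
$$\|\tilde H(\tilde Y-\tilde Xb)\|^2\le2\|\tilde H(\xi,0)\|^2+2n\|f-f_b\|_n^2+4\rho_y^2+4\rho_x^2\|b\|^2 .$$
The retained eigenvalues of $\tilde S$ are at least $n\hat\lambda_k$. Hence
$$(\tilde X_k^\top\tilde X_k)^\dagger\preceq2(\tilde S+n\hat\lambda_kI)^{-1}\preceq2(S+n\hat\lambda_kI)^{-1},$$
and therefore
$$\|\tilde H(\xi,0)\|^2=\xi^\top X(\tilde X_k^\top\tilde X_k)^\dagger X^\top\xi\le2\,\xi^\top X(S+n\hat\lambda_kI)^{-1}X^\top\xi .$$
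The last expression does not depend on the attack, and its mean given $X$ is at most $2\sigma^2d_k$. Insert these bounds in (16), and use $(x^\top\tilde\beta_k-f)^2\le2(f_b-f)^2+2(x^\top(\tilde\beta_k-b))^2$. The only property of $G_k$ used was (1), so the final assertion follows too. ∎

*Proof of Proposition 9.* Let $l=\|S\|_{\rm op}$, $s=X^\top Y$, $u=s/\|s\|$ and $x_0=\sqrt{2l}\,u$. The top eigenpair $(\tilde l,\tilde u)$ of $\tilde S$ satisfies
$$2l\le\tilde l\le l+2l(\tilde u^\top u)^2\le3l .$$
Thus $(\tilde u^\top u)^2\ge1/2$. Since $\tilde X^\top\tilde Y=s$,
$$\|\tilde\beta_k\|^2\ge\frac{(\tilde u^\top s)^2}{\tilde l^2}\ge\frac{\|s\|^2}{18\,l^2}.$$
It follows that $\mathcal R(\tilde\beta_k)\ge\sigma^2\operatorname{tr}S/(18l^2)$. For a square standard Gaussian matrix, $\operatorname{tr}S/n^2\to1$ and $l/n\to4$ in probability. So this lower bound tends to $\sigma^2/288$, while $\|x_0\|^2/n\to8$. ∎

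*Proof of Proposition 10.* We first compute the estimator. The constraint says that the column space of $Z$ contains $Y$. Let $\Pi_W$ project onto the top $k-1$ eigenvectors of $W$. By the Eckart–Young theorem, the optimal fit is
$$ZQ=\frac{Ys^\top}{\|Y\|^2}+\Big(I-\frac{YY^\top}{\|Y\|^2}\Big)X\Pi_W .$$
If $\nu_{k-1}>0$ and $(I-\Pi_W)s\ne0$, this matrix has rank $k$. Then $Q^\dagger e=(ZQ)^\dagger Y$ is the min-norm solution of $s^\top\beta=\|Y\|^2$ and $\Pi_W\beta=0$. That is,
$$\hat\beta_{\rm gen}=\|Y\|^2\,\frac{(I-\Pi_W)s}{\|(I-\Pi_W)s\|^2}.\tag{17}$$

A point with label $0$ leaves $s$ and $\|Y\|$ unchanged, and replaces $W$ by $\tilde W=W+x_0x_0^\top$. Let $E$ be the orthogonal complement of the top $k-2$ eigenvectors of $W$, so that $\dim E\ge2$. Choose $\mu$ with $\nu_{k-1}<\mu<\min\{\rho^2,\nu_{k-2}\}$, where $\nu_0=\infty$. For a unit vector $z\in E$, put
$$x_0=\frac{(\mu I-W)z}{\sqrt{z^\top(\mu I-W)z}}\in E .$$
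On $E$ we have $0\prec\mu I-W\preceq\mu I$, so $\|x_0\|^2\le\mu<\rho^2$. Also $\tilde Wz=\mu z$. By interlacing, the other eigenvalues of $\tilde W$ on $E$ are at most $\nu_{k-1}$. The top $k-1$ eigenvectors of $\tilde W$ therefore span $E^\perp\oplus\operatorname{span}\{z\}$.

The projection $s_E$ of $s$ onto $E$ is nonzero by assumption. Let $z$ approach $s_E/\|s_E\|$ without reaching it. Then $(I-\Pi_{\tilde W})s$ is nonzero and tends to zero, so the norm of (17) diverges. ∎
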